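\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\operatorname{Ber}}

\title{Minibatch Representations of R\'enyi Divergences\\ and Rational Approximation of the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The R\'enyi-Donsker-Varadhan formula of Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang is maximized by the log-likelihood ratio plus any constant, so it needs no partition function. Its minibatch gradients, however, are biased. We determine how far this defect can be repaired while keeping the optimizers. We consider all objectives that are expectations over $r$ samples from $Q$ and $s$ samples from $P$ and have these optimizers. The maximum of such an objective can determine $R_\alpha(Q\|P)$ if and only if $\alpha\neq0,1$ is a reduced fraction $a/d$ with $r\geq a$ and $s\geq d-a$. For every real $\alpha$ and all $r,s$ we compute the best possible approximation factor exactly. We also show that resolving divergences of size $B$ to within an additive constant takes batches of size $\Theta(\sqrt B)$ when $\alpha$ is badly approximable, and $B^{1/2+o(1)}$ for almost every $\alpha$. For the Kullback-Leibler divergence no finite batch suffices, even approximately.
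\end{abstract}

\section{Introduction}
Variational formulas turn the computation of a divergence into an optimization problem that can be attacked with samples. They are used in mutual information estimation \cite{MINE,Poole}, contrastive learning \cite{CPC,LeeShin} and privacy auditing \cite{Kim}. For the R\'enyi divergence of order $\alpha\neq0,1$, Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang \cite{BDKRW} proved the Donsker-Varadhan (DV) type formula
\begin{align}\label{eq:RDV}
R_\alpha(Q\|P)=\sup_g\left\{\frac1{\alpha-1}\log\int e^{(\alpha-1)g}dQ-\frac1\alpha\log\int e^{\alpha g}dP\right\}.
\end{align}
Under mild assumptions the supremum is attained at $\log(dQ/dP)+c$ for \emph{every} constant $c$. This is what removes the partition function from the exponential family estimator in \cite[Section 3.1]{BDKRW}. Contrastive losses such as InfoNCE \cite{CPC} have the same property. It matters most when $Q$ and $P$ depend on a context, because $c$ is then a whole function of the context that does not have to be learned \cite{MaCollins}.

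In practice \eqref{eq:RDV} is maximized by stochastic gradient steps on minibatches, and the logarithms make these steps biased. We ask whether the formula can be improved to one of the form
\begin{align}\label{eq:goal}
R_\alpha(Q\|P)=h\Big(\sup_g\E\big[\ell\big(g(X_1),\dots,g(X_r);g(Y_1),\dots,g(Y_s)\big)\big]\Big)
\end{align}
with the same optimizers. Here $X_i\sim Q$ and $Y_j\sim P$ are independent, and we are free to choose the functions $\ell$ and $h$. In \eqref{eq:goal} one batch gives an unbiased estimate of the objective, and $h$ is applied only after the optimization.

The answer depends on the arithmetic of $\alpha$. Theorem \ref{thm:exact} shows that \eqref{eq:goal} is possible exactly when
\begin{align}
\alpha=a/d\notin\{0,1\}\ \text{ in lowest terms},\qquad r\geq a,\qquad s\geq d-a\,.
\end{align}
Irrational orders are limits of rational ones, so it is natural to ask how much is lost by approximation. Our main results answer this. Theorem \ref{thm:factor} gives the exact optimal multiplicative error for all $\alpha$, $r$ and $s$. Theorem \ref{thm:range} treats additive error: for $0<\alpha<1$, the largest divergence that $N=r+s$ samples per batch can resolve to within $\pm1$ is of order
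\begin{align}
\Big(\min_{m\in\mathbb Z,\ 1\leq n\leq N}|\alpha-m/n|\Big)^{-1}.
\end{align}
Thus for $0<\alpha<1$ one cannot do better than to round the order to a nearby fraction. For $\alpha>1$ the optimal objective we construct combines two orders, and only approximations from above help. For the Kullback-Leibler (KL) divergence, both multiplicative and additive approximation are impossible at every batch size. Section \ref{sec:examples} gives examples and Section \ref{sec:proofs} contains the proofs.

\subsection{Related Work}
The bias of minibatch DV gradients was pointed out in \cite{MINE}, where it is reduced with a moving average. The same device is used for \eqref{eq:RDV} in \cite{Kim}. Legendre transform formulas \cite{NWJ} are unbiased, but their optimizers must be normalized; see \cite{BKP} for the role of shift invariance and \cite{BPDKR} for a convex conjugate form of \eqref{eq:RDV}. The closest negative result that we know concerns a single objective. Ryu et al.\ \cite{Ryu}, sharpening \cite{CPC,Poole}, identify the maximum of InfoNCE and show that it falls short of the KL divergence at every finite batch size. They then propose a loss that is not shift invariant. Our lower bounds cover all objectives with these optimizers, all monotone recalibrations of the maximum, and all orders.

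Bounds on the \emph{total} number of samples and on the variance appear in \cite{BDKRW,McAllester,LeeShin,SG,SK,Kim}. Our question is different: the obstructions below remain when infinitely many batches are available.

Several ingredients are borrowed. That a functional with an unbiased estimator is a polynomial in the distribution is classical \cite{Halmos}. For $0<\alpha<1$ our exact objective is simply a power of the exponential of \eqref{eq:RDV}. It is the RankBoost loss \cite{RankBoost} when $\alpha=1/2$ and the $p$-norm push loss \cite{Rudin} when $\alpha=p/(p+1)$, so in this range our contribution is optimality. For $\alpha>1$ we combine a tangent line bound, as in \cite{Poole}, with the harmonic mean identity for normalizing constants \cite{NR}. The proof of Theorem \ref{thm:range} uses regions where one monomial dominates a polynomial, an idea from the theory of amoebas \cite{Purbhoo}.

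\section{Background on R\'enyi Divergences and Minibatch Objectives}
We use the normalization of \cite{BDKRW}. For mutually absolutely continuous $Q$ and $P$ let
\begin{align}
A_\alpha=\int(dQ/dP)^\alpha dP\,,\qquad R_\alpha(Q\|P)=\frac{\log A_\alpha}{\alpha(\alpha-1)}\quad(\alpha\neq0,1)\,.
\end{align}
We write $R_1(Q\|P)$ for the KL divergence and set $R_0(Q\|P)=R_1(P\|Q)$. Then $R_\alpha(Q\|P)=R_{1-\alpha}(P\|Q)$ for all real $\alpha$. The function $\Lambda(\alpha)=\log A_\alpha$ is convex and vanishes at $0$ and $1$. Given $g$, put
\begin{align}
F_\alpha=\int e^{(\alpha-1)g}dQ\,,\qquad G_\alpha=\int e^{\alpha g}dP\,,\qquad H=\int e^{-g}dQ\,.
\end{align}
The part of \cite[Theorem 3.1]{BDKRW} that we need is the following consequence of H\"older's inequality, valid whenever $F_\alpha$ and $G_\alpha$ are finite:
\begin{align}\label{eq:holder}
F_\alpha^\alpha G_\alpha^{1-\alpha}\geq A_\alpha\quad(0<\alpha<1)\,,\qquad F_\alpha^\alpha G_\alpha^{1-\alpha}\leq A_\alpha\quad(\alpha\geq1)\,.
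\end{align}
At $g^*=\log(dQ/dP)$ we have $F_\alpha=G_\alpha=A_\alpha$ and $H=1$.

By a {\bf pair} we mean two strictly positive probability vectors $(Q,P)$ on a common finite set. Working with pairs only makes the lower bounds stronger. The constructions hold on general spaces; see Lemma \ref{lem:construct}.

\begin{definition}\label{def:DV}
Let $r,s\geq1$ be integers. A {\bf minibatch objective of size $(r,s)$} is a functional
\begin{align}
L(g;Q,P)=\E\big[\ell\big(g(X_1),\dots,g(X_r);g(Y_1),\dots,g(Y_s)\big)\big]\,,
\end{align}
where $\ell:\mathbb R^r\times\mathbb R^s\to\mathbb R$ is any function and $X_i\sim Q$, $Y_j\sim P$ are independent. It is {\bf of DV type} if, for every pair and every $c\in\mathbb R$, the function $\log(dQ/dP)+c$ maximizes $L(\cdot\,;Q,P)$. The maximum, $V(Q,P)$, is called the {\bf value}.
\end{definition}
We assume no continuity, concavity or symmetry of $\ell$. Samples may be ignored, so an objective of one size is also an objective of any larger size. Exchanging the two batches and replacing $g$ by $-g$ turns an objective of DV type with value $V(Q,P)$ into one with value $V(P,Q)$. All our problems are therefore invariant under
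\begin{align}\label{eq:sym}
(\alpha,r,s)\longmapsto(1-\alpha,s,r)\,.
\end{align}

\section{Exact Minibatch Formulas for the R\'enyi Divergences}
We begin with the orders that can be represented without error. The proof is in Section \ref{sec:proof_exact}.
\begin{theorem}[Exact Representation]\label{thm:exact}
For $\alpha\in\mathbb R$ and $r,s\geq1$ the following are equivalent.
\begin{enumerate}
\item There are an objective of DV type of size $(r,s)$ and a function $h$ such that $R_\alpha(Q\|P)=h(V(Q,P))$ for all pairs.
\item The order is a fraction $\alpha=a/d\notin\{0,1\}$, in lowest terms with $d\geq1$, and $r\geq a$, $s\geq d-a$.
\end{enumerate}
For positive $\alpha=a/d$ the smallest batch sizes are attained by
\begin{align}
-A_\alpha^d&=\max_g\big\{-F_\alpha^aG_\alpha^{d-a}\big\}\,,&&0<\alpha<1\,,\label{eq:exact1}\\
A_\alpha^d&=\max_g\big\{(a-d+1)F_\alpha^dH^{a-d}-(a-d)F_\alpha^{d-1}H^{a-d+1}G_\alpha\big\}\,,&&\alpha>1\,.\label{eq:exact2}
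\end{align}
\end{theorem}
Each product of integrals here is an expectation, with one independent sample per factor. We note three consequences.
\begin{enumerate}
\item For rational $\alpha\in(0,1)$, the objective in \eqref{eq:exact1} is an increasing function of the one in \eqref{eq:RDV}, also for empirical measures. It therefore defines the same estimator as in \cite{BDKRW}, while batches of $d$ points drawn with replacement give unbiased gradients.
\item With a single sample from $Q$, as in InfoNCE, the positive orders that can be represented are exactly $1/2,1/3,\dots,1/(s+1)$.
\item The proof of necessity uses only that $L(g^*+c;Q,P)$ does not depend on $c$. So if $\alpha$ is irrational, $0$ or $1$, no injective function of $R_\alpha$ has an unbiased estimator based on the values of an unnormalized likelihood ratio at a fixed number of samples.
\end{enumerate}

\section{Approximate Minibatch Formulas for the R\'enyi Divergences}
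We now allow an error. From here on $h$ is a nondecreasing function on the range of $V$. This is the natural condition, since it ensures that incomplete optimization can only lower the reported divergence.

\subsection{Multiplicative Error}
\begin{definition}
Let $D_{r,s}(\alpha)$ be the infimum of all $D\geq1$ for which there are an objective of DV type of size $(r,s)$, a nondecreasing $h$ and a constant $C\geq0$ with
\begin{align}\label{eq:factor}
R_\alpha(Q\|P)\leq h(V(Q,P))\leq D\,R_\alpha(Q\|P)+C\qquad\text{for all pairs.}
\end{align}
\end{definition}
Infima and minima over empty sets are $+\infty$. The next theorem is proved in Section \ref{sec:proof_factor}.
\begin{theorem}[Optimal Approximation Factor]\label{thm:factor}
With $i,j,k$ ranging over the positive integers,
\begin{align}\label{eq:D}
D_{r,s}(\alpha)=\begin{cases}
\displaystyle\min_{i\leq r,\ j\leq s}\ \max\left\{\frac{i(1-\alpha)}{j\alpha},\frac{j\alpha}{i(1-\alpha)}\right\}&\text{if }0<\alpha<1\,,\\[3ex]
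\displaystyle\min\left\{\frac{i}{k(\alpha-1)}\ :\ k(\alpha-1)\leq i\leq\frac{r(\alpha-1)}{\alpha}\right\}&\text{if }\alpha>1\,,\\[3ex]
+\infty&\text{if }\alpha=1\,,
\end{cases}
\end{align}
and $D_{r,s}(\alpha)=D_{s,r}(1-\alpha)$ for $\alpha\leq0$. Whenever $D_{r,s}(\alpha)$ is finite it is attained with $C=0$. The lower bounds hold even if \eqref{eq:factor} is required only on a two-point space.
\end{theorem}
For $\alpha>1$ the answer does not depend on $s$: additional samples from $P$ do not help. A finite factor is possible if and only if $r\geq\lceil\alpha-1\rceil\,\alpha/(\alpha-1)$, and this threshold diverges as $\alpha\searrow1$.

\subsection{Additive Error on a Bounded Range}
The lower bounds in Theorem \ref{thm:factor} use arbitrarily large divergences. We next find the scale at which the obstruction appears.
\begin{definition}
An objective of DV type {\bf resolves $R_\alpha$ up to $B$ with accuracy $\epsilon$} if there is a nondecreasing $h$ such that $|h(V(Q,P))-R_\alpha(Q\|P)|\leq\epsilon$ for all pairs with $R_\alpha(Q\|P)\leq B$.
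\end{definition}
Let $\Delta_N(\alpha)=\min\{|\alpha-m/n|:m,n\in\mathbb Z,\ 1\leq n\leq N\}$. The following two results are proved in Section \ref{sec:proof_range}.
\begin{theorem}[Resolvable Range]\label{thm:range}
Let $N\geq2$. There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that the following hold.
\begin{enumerate}
\item Let $\alpha\neq0,1$ and $\epsilon\geq1$. If an objective of DV type with $r+s\leq N$ resolves $R_\alpha$ up to $B$ with accuracy $\epsilon$, then $B\leq C_\alpha\epsilon/\Delta_N(\alpha)$.
\item Let $0<\alpha<1$ and $\epsilon>0$. Some objective of DV type with $r+s\leq N$ resolves $R_\alpha$ up to $c_\alpha\epsilon/\Delta_N(\alpha)$ with accuracy $\epsilon$.
\item If $B>4\epsilon>0$, no objective of DV type of any size resolves the KL divergence up to $B$ with accuracy $\epsilon$.
\end{enumerate}
\end{theorem}
Recall that $\alpha$ is \emph{badly approximable} if $\inf_NN^2\Delta_N(\alpha)>0$. Every quadratic irrational has this property.
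\begin{corollary}[Batch Complexity]\label{cor:batch}
Let $N_\alpha(B)$ be the least $r+s$ for which an objective of DV type resolves $R_\alpha$ up to $B$ with accuracy $1$. As $B\to\infty$,
\begin{align}
N_\alpha(B)=\begin{cases}
O(1)&\text{if }\alpha\in\mathbb Q\setminus\{0,1\},\text{ and for no other }\alpha\,,\\
\Theta(\sqrt B)&\text{if $\alpha$ is badly approximable}\,,\\
B^{1/2+o(1)}&\text{for almost every $\alpha$ and every algebraic irrational $\alpha$}\,,\\
+\infty&\text{if }\alpha\in\{0,1\}\,.
\end{cases}
\end{align}
\end{corollary}
\begin{remark}
These results concern the size of one batch. They do not bound the number of batches needed to control the variance. We also leave open the optimal dependence on $\epsilon$ as $\epsilon\to0$, and the exact resolvable range for general $\alpha\notin[0,1]$.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{Example: Orders Above One}
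The privacy audits in \cite{Kim} use $\alpha=2$ and $\alpha=5/4$. For $\alpha=2$, formula \eqref{eq:exact2} reads
\begin{align}
e^{2R_2(Q\|P)}=\max_g\E\left[2e^{g(X_1)-g(X_2)}-e^{2g(Y_1)-g(X_1)-g(X_2)}\right].
\end{align}
For $\alpha=5/4$, five samples from $Q$ and one from $P$ give an exact formula. With four samples from $Q$ and any number from $P$, no finite approximation factor is possible. Intermediate behavior also occurs: $D_{r,s}(5/2)$ equals $\infty$ for $r\leq3$, $4/3$ for $r=4$, and $1$ for $r\geq5$.

\subsection{Example: One Positive Sample}
InfoNCE is the objective with $\ell(x;y)=x-\log\big((e^x+\sum_je^{y_j})/(s+1)\big)$. It has size $(1,s)$ and is of DV type \cite{CPC,Ryu}. Theorem \ref{thm:factor} gives $D_{1,s}(\alpha)=\alpha/(1-\alpha)$ for $1/2\leq\alpha<1$. So at $\alpha=0.9$, every loss of DV type with one positive sample loses a factor of $9$, however many negative samples it uses. Nine positive samples and one negative sample give an exact formula.

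\subsection{Example: The Role of the Hypotheses}
Let $\alpha\neq0,1$. The Legendre objective $F_\alpha/(\alpha-1)-G_\alpha/\alpha$ of \cite{NWJ} has size $(1,1)$ and maximum $A_\alpha/(\alpha(\alpha-1))$. Its only optimizer is $g^*$ itself, so the free constant in Definition \ref{def:DV} is essential.

Now apply the same objective to $Q\times P$ and $P\times Q$, with test functions $g(x)-g(y)$. The result has size $(1,1)$, is of DV type, and has value $A_\alpha A_{1-\alpha}/(\alpha(\alpha-1))$. Hence the sum $R_\alpha(Q\|P)+R_\alpha(P\|Q)$ has an exact formula even for irrational $\alpha$, although neither summand does.

Our lower bounds do not apply to methods that carry information between batches, or to objectives whose optimizer is a different function of the likelihood ratio.

\section{Proofs}\label{sec:proofs}
\subsection{Construction of the Objectives}
\begin{lemma}\label{lem:construct}
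Let $i,j,k,r$ be positive integers.
\begin{enumerate}
\item Let $0<\alpha<1$ and $\gamma=i/(i+j)$. Then $L=-F_\gamma^iG_\gamma^j$ has size $(i,j)$, is of DV type, and has value $-A_\gamma^{i+j}$. It satisfies \eqref{eq:factor} with $C=0$ and $D=\max\{\lambda,1/\lambda\}$, where $\lambda=i(1-\alpha)/(j\alpha)$.
\item Let $\alpha>1$ and $k(\alpha-1)\leq i\leq r(\alpha-1)/\alpha$. Then $m=r-i-k\geq0$, and there is $\gamma\in[1,\alpha]$ with $k(\alpha-1)+m(\gamma-1)=i$. The objective
\begin{align}\label{eq:L}
L=F_\alpha^kF_\gamma^mH^i\left(1+i-k(\alpha-1)\frac{HG_\alpha}{F_\alpha}-m(\gamma-1)\frac{HG_\gamma}{F_\gamma}\right)
\end{align}
has size $(r,1)$, is of DV type, and has value $A_\alpha^kA_\gamma^m$. It satisfies \eqref{eq:factor} with $C=0$ and $D=i/(k(\alpha-1))$.
\end{enumerate}
The same conclusions hold for all mutually absolutely continuous $Q,P$ with $R_\alpha(Q\|P)<\infty$, if one maximizes over the measurable $g$ for which the integrals involved are finite.
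\end{lemma}
\begin{proof}
1) We have $L=-(F_\gamma^\gamma G_\gamma^{1-\gamma})^{i+j}$. This is unchanged when a constant is added to $g$, so the optimizers and the value follow from \eqref{eq:holder}. By convexity, $-\Lambda(t)/t$ is nonincreasing and $-\Lambda(t)/(1-t)$ is nondecreasing on $(0,1)$; compare \cite[Theorem 16]{vEH}. Therefore $-\Lambda(\gamma)$ lies between $-\frac\gamma\alpha\Lambda(\alpha)$ and $-\frac{1-\gamma}{1-\alpha}\Lambda(\alpha)$. The ratio of the two coefficients is $\lambda$, so a suitable positive multiple of $-\log(-V)$ serves as $h(V)$.

2) The upper bound on $i$ is equivalent to $i\leq(r-i)(\alpha-1)$. Hence $0\leq i-k(\alpha-1)\leq m(\alpha-1)$, which gives $m\geq0$ and the existence of $\gamma$. After expansion, each nonzero term of \eqref{eq:L} is a multiple of a product of $r$ integrals against $Q$ and at most one integral against $P$. Each term is unchanged when a constant is added to $g$.

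Put $e_1=k(\alpha-1)$, $e_2=m(\gamma-1)$, $t_1=HG_\alpha/F_\alpha$ and $t_2=HG_\gamma/F_\gamma$. Since $e_1+e_2=i$, the bracket in \eqref{eq:L} equals
\begin{align}
1-e_1(t_1-1)-e_2(t_2-1)\leq1-e_1\log t_1-e_2\log t_2\leq t_1^{-e_1}t_2^{-e_2}\,.
\end{align}
On substituting this bound the powers of $H$ cancel, and \eqref{eq:holder} gives
\begin{align}
L\leq(F_\alpha^\alpha G_\alpha^{1-\alpha})^k(F_\gamma^\gamma G_\gamma^{1-\gamma})^m\leq A_\alpha^kA_\gamma^m\,.
\end{align}
At $g^*$ we have $t_1=t_2=1$ and equality holds throughout. Finally, convexity gives $0\leq\Lambda(\gamma)\leq\frac{\gamma-1}{\alpha-1}\Lambda(\alpha)$, and so $k\Lambda(\alpha)\leq\log V\leq\frac i{\alpha-1}\Lambda(\alpha)$. Take $h(V)=\log V/(k\alpha(\alpha-1))$.
\end{proof}

\subsection{Proof of the Exact Representation Theorem}\label{sec:proof_exact}
In all lower bound proofs we fix an objective of DV type and write $N=r+s$. We subtract a constant so that $\ell(0)=0$. Testing with $g=0$ then shows that $V\geq0$, and $V(P,P)=0$.

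Let $w$ and $p$ be positive vectors on a finite set, and let $P\propto p$ and $Q\propto wp$. Then $\log w$ is an optimizer \emph{whatever $p$ is}. Writing out $L(\log w;Q,P)$ gives
\begin{align}\label{eq:poly}
V(Q,P)=\frac{\Pi_w(p)}{\big(\sum_xw_xp_x\big)^r\big(\sum_xp_x\big)^s}\,,
\end{align}
where $\Pi_w$ is a homogeneous polynomial of degree $N$ whose coefficients depend only on $\ell$ and $w$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Assume statement 2. For $0<\alpha<1$ apply part 1 of Lemma \ref{lem:construct} with $(i,j)=(a,d-a)$. For $\alpha>1$ apply part 2 with $(r,k,i)=(a,d,a-d)$, so that $m=0$. This gives \eqref{eq:exact1} and \eqref{eq:exact2}. Negative orders follow from \eqref{eq:sym}.

Now assume statement 1. By \eqref{eq:sym} we may suppose that $\alpha\neq0$. Fix $w=(1,2,3)$ and let $Q\propto wP$. Define $y=\int w\,dP$, and let $z=\int w^\alpha dP$ if $\alpha\neq1$ and $z=\int w\log w\,dP$ if $\alpha=1$. The integrand defining $z$ is strictly convex or strictly concave in $w$, so $(y,z)$ are affine coordinates for $P$ and range over an open triangle. By \eqref{eq:poly}, $V=\Pi(y,z)/y^r$ for a polynomial $\Pi$ of degree at most $N$.

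For $\alpha\neq1$ we have $A_\alpha=z/y^\alpha$, and for $\alpha=1$ we have $R_1=z/y-\log y$. In both cases $R_\alpha$ has a nonvanishing gradient, and its level curves are tangent to the nonvanishing vector field
\begin{align}
\mathcal E=y\partial_y+\alpha z\partial_z\quad(\alpha\neq1)\,,\qquad\mathcal E=y\partial_y+(y+z)\partial_z\quad(\alpha=1)\,.
\end{align}
Near a point where $\nabla V\neq0$, the level set of $V$ is a smooth curve on which $R_\alpha=h(V)$ is constant. Hence $\mathcal EV=0$ there. This also holds where $\nabla V=0$. We obtain the polynomial identity
\begin{align}\label{eq:euler}
\mathcal E\Pi=r\Pi\,.
\end{align}
If $\Pi$ did not involve $z$, then \eqref{eq:euler} would make it a multiple of $y^r$. Then $V$, and hence $R_\alpha$, would be constant. So $\Pi$ involves $z$, and we distinguish two cases.

1) $\alpha\neq1$: Some monomial $y^iz^j$ with $j\geq1$ occurs in $\Pi$, and \eqref{eq:euler} forces $i+\alpha j=r$. Thus $\alpha$ is a reduced fraction $a/d$ and $d$ divides $j$. From $i\geq0$ and $i+j\leq r+s$ we get $\alpha j\leq r$ and $(1-\alpha)j\leq s$. Multiplying by $d/j\leq1$ gives $a\leq r$ and $d-a\leq s$.

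2) $\alpha=1$: Write $\Pi=\sum_{k\leq j}\pi_k(y)z^k$ with $j\geq1$ and $\pi_j\neq0$. The coefficient of $z^j$ in \eqref{eq:euler} gives $\pi_j=cy^{r-j}$ with $c\neq0$. The coefficient of $z^{j-1}$ then gives
\begin{align}
y\pi_{j-1}'-(r-j+1)\pi_{j-1}=-jc\,y^{r-j+1}\,.
\end{align}
The left side has no term of degree $r-j+1$, so this case cannot occur.
\end{proof}

\subsection{Proof of the Optimal Approximation Factor}\label{sec:proof_factor}
We will repeatedly use the fact that polynomials of bounded degree which are pointwise bounded on a nonempty open set have bounded coefficients. Write $v(x,y)=V(\Ber(x),\Ber(y))$.

\begin{lemma}\label{lem:mono}
If $0<y<x<x'<1$ then $v(x,y)\leq v(x',y)$.
\end{lemma}
\begin{proof}
Consider the channel that keeps its input with probability $(x-y)/(x'-y)$ and otherwise outputs a fresh $\Ber(y)$ bit. It maps $\Ber(x')$ to $\Ber(x)$ and fixes $\Ber(y)$. The two joint laws of input and output form a pair on four points. Its likelihood ratio is that of the inputs, so its value is $v(x',y)$. Maximizing only over functions of the output gives $v(x,y)$.
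\end{proof}

For $W>1$ and $t>0$ let $\pi(W,t)$ be the two-point pair with $x=Wt/(1+Wt)$ and $y=t/(1+t)$. By \eqref{eq:poly},
\begin{align}\label{eq:two}
V(\pi(W,t))=\frac{\sum_{j=0}^Nc_j(W)t^j}{(1+Wt)^r(1+t)^s}\,.
\end{align}
Let $\alpha>0$. We let $W\to\infty$ in two ways. In the first, $t=z/\sigma$ with $z>0$ fixed, and the divergence tends to $\rho_1(z)$, where
\begin{align}\label{eq:table}
\begin{array}{c|ccc}
&0<\alpha<1&\alpha=1&\alpha>1\\\hline
\sigma&W&W\log W&W^\alpha\\[.5ex]
\rho_1(z)&\dfrac{\log(1+z)}{1-\alpha}&z&\dfrac{\log(1+z)}{\alpha(\alpha-1)}
\end{array}
\end{align}
In the second, $t$ is fixed, and the divergence tends to $\rho_2(t)=\alpha^{-1}\log(1+1/t)$. These limits follow from
\begin{align}
A_\alpha=\frac{1+W^\alpha t}{(1+Wt)^\alpha(1+t)^{1-\alpha}}\,,\qquad R_1=\frac{Wt\log W}{1+Wt}+\log\frac{1+t}{1+Wt}\,.
\end{align}
The same coefficients $c_j(W)$ govern both limits, and so each limit constrains the other.

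\begin{lemma}\label{lem:limits}
Let $\alpha>0$. Suppose that, for some $\rho_0>0$, $V$ is bounded on the two-point pairs with $R_\alpha\leq\rho_0$. Then along some sequence $W\to\infty$ the finite limits $a_j=\lim c_j/\sigma^j$ and $b_j=\lim c_j/W^r$ exist, and
\begin{align}\label{eq:vanish}
a_j=0\ \text{ if }W^r=o(\sigma^j)\,,\qquad b_j=0\ \text{ if }\sigma^j=o(W^r)\,.
\end{align}
Along this sequence $V(\pi(W,z/\sigma))\to v_1(z)$ and $V(\pi(W,t))\to v_2(t)$ for all $z,t>0$, where
\begin{align}
v_1(z)=\begin{cases}(1+z)^{-r}\sum_ja_jz^j&\text{if }\alpha<1\,,\\ \sum_ja_jz^j&\text{if }\alpha\geq1\,,\end{cases}\qquad v_2(t)=\frac{\sum_jb_jt^{j-r}}{(1+t)^s}\,.
\end{align}
Moreover,
\begin{align}\label{eq:dom}
0\leq V(\pi(W,t))\leq v_2(t)\qquad\text{for all }W>1,\ t>0\,.
\end{align}
\end{lemma}
\begin{proof}
For each $z$ with $\rho_1(z)<\rho_0$, the hypothesis and \eqref{eq:two} show that $\sum_jc_j\sigma^{-j}z^j$ stays bounded as $W\to\infty$. Likewise $\sum_jc_jW^{-r}t^j$ stays bounded for each $t$ with $\rho_2(t)<\rho_0$. Both conditions define nonempty open intervals, so $c_j=O(\min\{\sigma^j,W^r\})$. This yields the sequence and \eqref{eq:vanish}. The formulas for $v_1$ and $v_2$ follow from \eqref{eq:two}. By Lemma \ref{lem:mono}, $V(\pi(W,t))$ is nondecreasing in $W$, which gives \eqref{eq:dom}.
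\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
By \eqref{eq:sym} we may take $\alpha>0$. The upper bounds are in Lemma \ref{lem:construct}. For the lower bounds, suppose that \eqref{eq:factor} holds for all two-point pairs. Since $h$ is nondecreasing, any two such pairs satisfy
\begin{align}\label{eq:order}
R_\alpha(\pi')>DR_\alpha(\pi)+C\quad\Longrightarrow\quad V(\pi')>V(\pi)\,.
\end{align}
Let $V^*\leq\infty$ be the supremum of $V$ over two-point pairs. The divergence is unbounded on these pairs. Applying \eqref{eq:order} twice therefore shows that $\sup\{V(\pi):R_\alpha(\pi)\leq\rho\}<V^*$ for every finite $\rho$. Applying it once shows that $V(\pi)\to V^*$ as $R_\alpha(\pi)\to\infty$. So Lemma \ref{lem:limits} applies, and
\begin{align}\label{eq:top}
v_1,v_2<V^*\ \text{everywhere}\,,\qquad\lim_{z\to\infty}v_1(z)=\lim_{t\to0}v_2(t)=V^*\,.
\end{align}
Passing to the limit in \eqref{eq:order} also gives
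\begin{align}\label{eq:compare}
\begin{aligned}
v_1(z)<v_2(t)\quad&\Longrightarrow\quad\rho_1(z)\leq D\rho_2(t)+C\,,\\
v_2(t)<v_1(z)\quad&\Longrightarrow\quad\rho_2(t)\leq D\rho_1(z)+C\,.
\end{aligned}
\end{align}
There are three cases.

1) $0<\alpha<1$: By \eqref{eq:vanish}, $a_j=0$ for $j>r$ and $b_j=0$ for $j<r$. So $v_1$ is a polynomial of degree at most $r$ in $1/(1+z)$, and $v_2$ is a polynomial of degree at most $s$ in $t/(1+t)$. By \eqref{eq:top}, $V^*$ is finite and there are integers $1\leq i\leq r$, $1\leq j\leq s$ and constants $c,c'>0$ with
\begin{align}
V^*-v_1(z)\sim cz^{-i}\quad(z\to\infty)\,,\qquad V^*-v_2(t)\sim c't^j\quad(t\to0)\,.
\end{align}
Set $t=\lambda z^{-i/j}$ and let $z\to\infty$. The first line of \eqref{eq:compare} eventually applies if the constant $\lambda>0$ is small, and the second if it is large. For every $\lambda$ we have $\rho_1(z)/\rho_2(t)\to j\alpha/(i(1-\alpha))$. Hence this number and its reciprocal are both at most $D$.

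2) $\alpha=1$: Now $v_1$ is a polynomial, and it is not constant by \eqref{eq:top}. Hence $V^*=\infty$. But \eqref{eq:vanish} gives $b_j=0$ for $j<r$, so $v_2$ is bounded. This contradicts \eqref{eq:top}.

3) $\alpha>1$: Again $v_1$ is a polynomial of some degree $k\geq1$, and $V^*=\infty$. Thus $v_1(z)\sim a_kz^k$ as $z\to\infty$ and $v_2(t)\sim b_{r-i}t^{-i}$ as $t\to0$, for some $i\geq1$, where $a_k,b_{r-i}>0$. Set $t=\lambda z^{-k/i}$ with $\lambda$ small and let $z\to\infty$. The first line of \eqref{eq:compare} gives
\begin{align}
D\geq\lim\frac{\rho_1(z)}{\rho_2(t)}=\frac{i}{k(\alpha-1)}\,.
\end{align}
It remains to check the constraints in \eqref{eq:D}. Since $b_{r-i}\neq0$, \eqref{eq:vanish} gives $\alpha(r-i)\geq r$, that is, $i\leq r(\alpha-1)/\alpha$. For the other constraint we use the intermediate scale $t=\tau/W$ with $\tau\in(1,2)$. By \eqref{eq:two} and \eqref{eq:dom},
\begin{align}
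0\leq\sum_jc_j(W)W^{-j}\tau^j\leq3^Nv_2(\tau/W)=O(W^i)\,.
\end{align}
Hence $c_k=O(W^{k+i})$. Along our sequence $c_k\sim a_kW^{\alpha k}$, and so $k(\alpha-1)\leq i$.
\end{proof}

\subsection{Proofs for the Bounded Range}\label{sec:proof_range}
If an objective resolves $R_\alpha$ up to $B$ with accuracy $\epsilon$, then any two pairs satisfy
\begin{align}\label{eq:order2}
R_\alpha(\pi)+2\epsilon<R_\alpha(\pi')\leq B\quad\Longrightarrow\quad V(\pi)<V(\pi')\,.
\end{align}
We also use that, by continuity, $R_\alpha$ takes every value in $[0,\infty)$ on two-point pairs.

\begin{proof}[Proof of Theorem \ref{thm:range}, part 1]
We may assume that $\alpha>0$, $r+s=N$ and $\Delta_N=\Delta_N(\alpha)>0$. In this proof $C$ denotes constants that depend only on $\alpha$. Put
\begin{align}
\omega=1-\alpha\ \text{ if }\alpha<1\,,\qquad\omega=\alpha(\alpha-1)\ \text{ if }\alpha>1\,,\qquad\kappa=\min\{\omega,\alpha\}\,.
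\end{align}
Choose $\theta\in(0,1)$ so that $c_0=e^\kappa(1-\theta)-(1+\theta)>0$. Then choose $K_0\geq3$ so that
\begin{align}\label{eq:K0}
\sum_{(k,l)\in\mathbb Z^2\setminus\{0\}}e^{-(K_0-2)\kappa(|k|+|l|)}\leq\theta\,,
\end{align}
and set $K=K_0\epsilon$. Since $\Delta_N\leq1/N$, there is nothing to prove unless $B>1000NK$, which we assume.

\emph{Step 1: A limiting exponential sum.} For $q=(\xi,\eta)\in(0,\infty)^2$ and $\sigma$ as in \eqref{eq:table}, consider the three-point pair
\begin{align}
P\propto(t,1,t')\,,\quad Q\propto(Wt,1,t'/W)\,,\qquad t=(e^{\omega\xi}-1)/\sigma\,,\quad t'=e^{\alpha\eta}-1\,.
\end{align}
For this pair
\begin{align}
A_\alpha=\frac{W^\alpha t+1+W^{-\alpha}t'}{(Wt+1+t'/W)^\alpha(t+1+t')^{1-\alpha}}\,,
\end{align}
and so $R_\alpha\to\rho(q)=\xi+\eta$ as $W\to\infty$. The numerator in \eqref{eq:poly} is a polynomial of degree at most $N$ in $(e^{\omega\xi},e^{\alpha\eta})$. The denominator tends to $e^{r\omega\xi+s\alpha\eta}$ if $\alpha<1$ and to $e^{s\alpha\eta}$ if $\alpha>1$. By \eqref{eq:order2}, $V$ stays bounded at each $q$ with $\rho(q)<\epsilon$. So the coefficients of the numerator converge along a subsequence, and $V$ converges on the whole quadrant to a function
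\begin{align}
u(\xi,\eta)=\sum_{i,j}u_{ij}\,e^{i\omega\xi+j\alpha\eta}\,.
\end{align}
Each of the integers $i$ and $j$ takes at most $N+1$ values. In addition, $|i+j|\leq N$ if $\alpha<1$, and $0\leq i\leq N$ if $\alpha>1$. From \eqref{eq:order2} we get
\begin{align}\label{eq:order3}
\rho(q)+2\epsilon<\rho(q')<B\quad\Longrightarrow\quad u(q)\leq u(q')\,.
\end{align}
The function $u$ is not constant. Indeed, fix pairs $\pi,\pi'$ with divergences $10\epsilon$ and $20\epsilon$. If $\rho(q)=\epsilon$ and $\rho(q')=30\epsilon$, then $u(q)\leq V(\pi)<V(\pi')\leq u(q')$.

\emph{Step 2: The exponents.} We claim that every index in the sum satisfies
\begin{align}\label{eq:dio}
|i|+|j|\leq C\,|i\omega-j\alpha|/\Delta_N\,.
\end{align}
Let $(n,m)=(i+j,i)$ if $\alpha<1$ and $(n,m)=(i,i+j)$ if $\alpha>1$. In both cases $|n|\leq N$ and $|i\omega-j\alpha|\geq|n\alpha-m|\geq|n|\Delta_N$. The claim follows, because $|i|+|j|\leq2(|n|+|m|)\leq2(1+\alpha)|n|+2|n\alpha-m|$.

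\emph{Step 3: Cells on which one term is largest.} For $(i,j)\neq(0,0)$ with $u_{ij}\neq0$, define the affine function $f_{ij}(q)=\log|u_{ij}|+i\omega\xi+j\alpha\eta$, and let $f=\max f_{ij}$. Label each point by the lexicographically first index that attains the maximum. The points with a given label form a convex set. Two different labels with the same $i$ cannot both occur on a horizontal line, because the difference of their affine functions is constant there. So the label changes at most $N$ times along any horizontal line. The same holds for vertical lines.

Let $M$ be the largest multiple of $10$ with $(4M+2)K<B$. Then $M>40N$ and $B\leq5MK$. Consider the closed square cells of side $2K$ centered at the points $2K(k,l)$, $1\leq k,l\leq M$. They lie in the open quadrant, and $\rho<B$ on them. Call a cell \emph{good} if its four corners have the same label. By convexity the whole cell then has that label.

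Each of the $2(M+1)$ grid lines contains at most $N$ edges whose endpoints have different labels, and each edge borders at most two cells. So at most $4N(M+1)$ cells are not good. There are $M+1$ antidiagonals $k+l=\text{const}$ with at least $M/2$ cells, and one of them has at most $4N$ cells that are not good. On this antidiagonal take five consecutive blocks of $M/10>4N$ cells. Each block contains a good cell.

Let $p=(\xi,\eta)$ be the center of a good cell in the third block, and from now on let $(i,j)$ be its label. Let $p'=(\xi',\eta')$ be the center of a good cell in the first or the fifth block, chosen so that $(i\omega-j\alpha)(\xi'-\xi)\geq0$. Then $\rho(p')=\rho(p)$ and $|\xi'-\xi|\geq MK/5\geq B/25$. Therefore
\begin{align}\label{eq:growth}
f(p')\geq f_{ij}(p')\geq f(p)+|i\omega-j\alpha|\,B/25\,.
\end{align}

\emph{Step 4: Comparison of increments.} Consider a good cell with label $\nu$, and a point $q$ whose coordinates differ from those of its center by at most $2\epsilon$. For any other index $\mu$, the affine function $f_\mu-f_\nu$ is nonpositive on the square of half-side $K-2\epsilon$ around $q$. Hence $f_\mu(q)-f_\nu(q)\leq-(K-2\epsilon)\kappa\|\mu-\nu\|_1$. Since $\epsilon\geq1$, \eqref{eq:K0} gives
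\begin{align}\label{eq:lopsided}
(1-\theta)e^{f(q)}\leq|u(q)-u_{00}|\leq(1+\theta)e^{f(q)}\,.
\end{align}
The label of $p'$ is nonzero. So a unit step in one of the four coordinate directions leads from $p'$ to a point $p''$ with $f(p'')\geq f(p')+\kappa$. By \eqref{eq:lopsided}, $|u(p'')-u(p')|\geq c_0e^{f(p')}$.

Let $p_\pm=p\pm(2\epsilon,2\epsilon)$, so that $\rho(p_\pm)=\rho(p)\pm4\epsilon$. Since $|\rho(p'')-\rho(p)|=1\leq\epsilon$, \eqref{eq:order3} places both $u(p')$ and $u(p'')$ in the interval $[u(p_-),u(p_+)]$. Using \eqref{eq:lopsided} at $p_\pm$, we find
\begin{align}
c_0e^{f(p')}\leq u(p_+)-u(p_-)\leq4\exp\big(f(p)+2\epsilon(|i|\omega+|j|\alpha)\big)\,.
\end{align}
As $\epsilon(|i|+|j|)\geq1$, this gives $f(p')-f(p)\leq C\epsilon(|i|+|j|)$. On the other hand, \eqref{eq:growth} and \eqref{eq:dio} give $f(p')-f(p)\geq B\Delta_N(|i|+|j|)/C$. Hence $B\leq C\epsilon/\Delta_N$.
\end{proof}

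\begin{proof}[Proof of Theorem \ref{thm:range}, parts 2 and 3]
For part 2, suppose first that $\Delta_N>\frac12\min\{\alpha,1-\alpha\}$. Then the choice $h=0$, which resolves up to $\epsilon$, suffices. Otherwise write the closest fraction as $i/(i+j)$ with $i,j\geq1$ and $i+j\leq N$. Part 1 of Lemma \ref{lem:construct} gives $0\leq h(V)-R_\alpha\leq(D-1)R_\alpha$, with $D-1\leq2\Delta_N/(\alpha(1-\alpha))$. This proves the claim.

For part 3, suppose that such an objective exists. By \eqref{eq:order2}, $V$ is bounded on the pairs with $R_1\leq\epsilon$, so Lemma \ref{lem:limits} applies with $\alpha=1$. By \eqref{eq:vanish} the function $v_2$ is bounded, and then by \eqref{eq:dom} the polynomial $v_1$ is bounded on $(0,\infty)$. Its constant term is $\ell(0)=0$, so $v_1=0$. Now fix a pair $\pi$ with $2\epsilon<R_1(\pi)<B-2\epsilon$ and a number $z$ with $R_1(\pi)+2\epsilon<z<B$. Then \eqref{eq:order2} gives $v_1(z)\geq V(\pi)>V(P,P)=0$, a contradiction.
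\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:batch}]
By \eqref{eq:sym} we may take $\alpha>0$. The first and last cases follow from Theorems \ref{thm:exact} and \ref{thm:range}. For the other two, suppose that $\Delta_N(\alpha)\geq cN^{-\mu}$ for all $N$, with some $c>0$. This holds with $\mu=2$ for badly approximable $\alpha$. It holds for every $\mu>2$ when $\alpha$ is an algebraic irrational, by Roth's theorem \cite{Roth}, and for almost every $\alpha$, by the Borel-Cantelli lemma. Part 1 of Theorem \ref{thm:range} gives $N_\alpha(B)=\Omega(B^{1/\mu})$.

The continued fraction convergents $a_n/d_n$ lie alternately above and below $\alpha$ and satisfy $|\alpha-a_n/d_n|<1/(d_nd_{n+1})$. Hence $d_{n+1}\leq c^{-1}d_n^{\mu-1}$. For a large constant $C$, let $a/d$ be the first convergent above $\alpha$ with $d\geq C\sqrt B$. Then $d=O(B^{(\mu-1)^2/2})$ and $0<a/d-\alpha<d^{-2}$. If $\alpha<1$, apply Lemma \ref{lem:construct} with $(i,j)=(a,d-a)$. If $\alpha>1$, apply it with $k=d$, $i=a-d$ and $r=\lceil i\alpha/(\alpha-1)\rceil$. In both cases the batch has size $O(d)$ and $D-1=O(d^{-2})$, which is at most $1/B$ when $C$ is large. So $N_\alpha(B)=O(B^{(\mu-1)^2/2})$. Taking $\mu=2$, or letting $\mu\searrow2$, finishes the proof.
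\end{proof}

\end{document}
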